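# The Delay Inequality and the Sufficiency of Stationary Policies for Finite Multi-chain Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the performance criteria for which stationary policies suffice in all finite multi-chain Markov decision processes (MDPs). A criterion here is any function of the sequence of expected rewards, from a given initial distribution, that is upper semicontinuous in the supremum norm. Rewards may be vectors, the criterion may be nonlinear and contain hard constraints, and the competing policies include all those with finite memory.

Mixtures of deterministic stationary policies suffice if and only if the criterion satisfies one inequality: delaying a part of the reward sequence by one step is never better than scaling that part by the best factor in $[0,1]$. For randomized stationary policies, the exact additional condition is a second inequality. For deterministic ones, it is quasi-convexity. A monotone criterion satisfies the delay inequality exactly when it is a maximum, over discount factors in $[0,1]$, of functions of the discounted value. A quasi-concave criterion does so exactly when it depends on a single discounted or average value. Finally, for scalar rewards and without any continuity assumption, a tie-breaking rule for the average performance keeps stationary policies sufficient if and only if it respects the lexicographic order of the $n$th biases.

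**Key Words:** Constrained optimization, delay inequality, Markov decision processes, multiple objectives, $n$th-bias optimality, stationary policies.

## 1 Introduction

This paper gives necessary and sufficient conditions under which the optimization of a finite MDP can be restricted to stationary policies. The conditions concern the criterion alone. They apply to every upper semicontinuous function of the sequence of expected reward vectors.

The question is suggested by Cao and Zhang [4]. They obtain gain, bias, and $n$th-bias optimality from a direct comparison of two stationary policies, and they propose to carry this method to problems outside the standard MDP framework. Their method searches only among stationary policies. To know how far it can reach, one must know for which criteria this restriction loses nothing.

The closest earlier results treat particular families. Randomized stationary policies suffice for every function of one discounted occupation measure [1, 3]. They can fail for sums of values with different discount factors [6, 14] and for constrained average performance [9]. Other work derives criteria from axioms on preferences [10, 11, 17], or studies deterministic policies for pathwise payoffs [7, 8, 13]. We know of no earlier necessary and sufficient condition for randomized or mixed stationary policies under general nonlinear criteria.

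There are three contributions. First, we characterize the upper semicontinuous criteria for which mixed, randomized, or deterministic stationary policies suffice (Theorem 2). The competitors are all policies whose expected rewards can be generated by a finite Markov chain, which includes all finite-memory policies. For criteria continuous under bounded termwise convergence, all policies are covered (Theorem 3). The main tool is a comparison theorem that replaces the time-delay operator by a scalar discount factor inside a nonlinear criterion.

Second, we solve the resulting delay inequality for monotone, quasi-convex, and quasi-concave criteria, and we give a derivative test for smooth ones (Theorems 4 and 5). This yields a converse to the occupation-measure theory of constrained and convex MDPs.

Third, we treat arbitrary, possibly discontinuous, ways of breaking ties in the average performance of a scalar reward. If stationary policies are to suffice, then ties can be broken only in the direction given by the biases of [4] (Theorem 6).

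Section 2 sets up the model, and Section 3 proves the comparison theorem. Section 4 characterizes sufficiency. Section 5 finds the form of the criteria, and Section 6 treats the biases. Section 7 relates the results to the literature, and Section 8 summarizes them.

## 2 Criteria and Sufficient Classes of Policies

Fix $m\ge1$. An MDP consists of a finite state space $S$, finite action sets $A_i$, transition probabilities $p_a(i,j)$, rewards $r(i,a)\in\mathbb R^m$, and an initial distribution $\nu$. Nothing is assumed about recurrent classes or periods. A policy $\pi$ may use the whole history and private randomization. Its *stream* is
$$x^\pi=(x_0,x_1,\ldots),\qquad x_k=E^\pi r(X_k,a_k),$$
where $X_k$ and $a_k$ are the state and the action at time $k$.

We consider three classes of policies:

- $D$, the deterministic stationary policies;
- $D_{\rm rand}$, the randomized stationary policies, which draw an action from a fixed state-dependent distribution at every visit;
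- $D_{\rm mix}$, the mixed policies, which draw one $d\in D$ before the process starts and follow it forever.

The streams of $D_{\rm mix}$ form the convex hull of $\{x^d:d\in D\}$.

Let $\mathcal X$ be the set of streams $x_k=\nu P^kr$ of all finite Markov chains with rewards in $\mathbb R^m$. It contains the stream of every finite-memory policy. It is a vector space: to add two streams, place the two chains side by side, halve the initial probabilities, and double the rewards. We use the norm $\|x\|=\sup_k|x_k|$, where $|\cdot|$ is the maximum norm.

The *delay operator* is $zx=(0,x_0,x_1,\ldots)$. Adding a new initial state shows that $z\mathcal X\subseteq\mathcal X$. Polynomials and absolutely summable power series in $z$ act on streams by substitution. In particular,
$$G_q=\sum_{k\ge0}q(1-q)^kz^k,\qquad 0\le q\le1,$$
is a geometrically distributed delay, with $G_0=0$ and $G_1=1$. Lemma 2(a) below shows that $G_q\mathcal X\subseteq\mathcal X$.

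The normalized discounted value of $x$ is
$$V_x(\lambda)=(1-\lambda)\sum_{k\ge0}\lambda^kx_k,\qquad 0\le\lambda<1. \tag{1}$$
This function determines $x$, and
$$|V_x(\lambda)|\le\|x\|,\qquad V_{f(z)x}(\lambda)=f(\lambda)V_x(\lambda). \tag{2}$$
For $x\in\mathcal X$ it is rational, so by (2) it has no pole in $[0,1]$. The value $V_x(1)$ is the average performance.

Write $e=(1,1,\ldots)$, so that $ve$ is the constant stream with value $v\in\mathbb R^m$. For every $x\in\mathcal X$ there are a real polynomial $Q$, positive on $[0,1]$, and an $\mathbb R^m$-valued polynomial $B$ with $V_x=B/Q$. Equivalently,
$$Q(z)x=B(z)e. \tag{3}$$

A *criterion* is an upper semicontinuous function $U:\mathcal X\to[-\infty,\infty)$, which is to be maximized. The value $-\infty$ allows closed constraints. A class $\Pi$ of policies *suffices* for $U$ if, in every MDP,
$$U(x^\pi)\le\sup_{\sigma\in\Pi}U(x^\sigma)\qquad\text{for every policy $\pi$ with }x^\pi\in\mathcal X.$$
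Since $\nu$ is part of the MDP, the choice of $\sigma$ may depend on it.

We say that $U$ satisfies the *delay inequality* if
$$U(w+zu)\le\max_{0\le t\le1}U(w+tu)\qquad\text{for all }w,u\in\mathcal X. \tag{4}$$
It satisfies the *stopping inequality* if
$$\max_{0\le t\le1}U(w+tu)\le\sup_{0\le q\le1}U(w+G_qu)\qquad\text{for all }w,u\in\mathcal X. \tag{5}$$

We use upper semicontinuity mostly in the following form, which follows by taking a convergent subsequence.

**(U)** Let $\Gamma\subset\mathcal X$ be compact. If there are streams $x$ arbitrarily close to $\Gamma$ with $U(y)\le U(x)$, then $U(y)\le\max_\Gamma U$.

A *lift* of an MDP is a finite Markov reward chain $(\hat S,\hat\nu,\hat P,\hat r)$ together with a surjection $\iota:\hat S\to S$ having two properties. First, the image $\iota\hat\nu$ equals $\nu$. Second, whenever $\iota(j)=i$, the pair $(\hat r(j),\iota\hat P(j,\cdot))$ is a convex combination of the pairs $(r(i,a),p_a(i,\cdot))$, $a\in A_i$.

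A lift with $|\hat S|=|S|$ is the chain of a randomized stationary policy. A mixed policy gives a lift with one copy of $S$ for each $d\in D$. The next lemma is classical for policies.

**Lemma 1** *If $y$ is the stream of a policy or of a lift, then $V_y(\lambda)\in\operatorname{conv}\{V_{x^d}(\lambda):d\in D\}$ for $0\le\lambda<1$.*

*Proof.* Fix $\xi\in\mathbb R^m$. Let $v$ solve the $\lambda$-discounted optimality equation for the reward $\xi\cdot r$, and let $d\in D$ attain its maxima [16, Chapter 6]. Then
$$\xi\cdot y_k\le Ev(X_k)-\lambda Ev(X_{k+1}).$$
For a lift, $X_k$ denotes the image of its state under $\iota$. Under $d$ the inequality is an equality. Multiplying by $\lambda^k$ and summing gives $\xi\cdot V_y(\lambda)\le\xi\cdot V_{x^d}(\lambda)$. Thus no hyperplane separates $V_y(\lambda)$ from the convex hull. □

## 3 Comparison Inequalities

An MDP is called *elementary* if one state $*$ has two actions, 0 and 1, and every other state has one action. In such an MDP, $x^q$ denotes the stream of the stationary policy that takes action 1 with probability $q$. The following elementary MDPs are constructed in Appendix A.

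**Lemma 2** *Let $w,u\in\mathcal X$.*

*(a) There is an elementary MDP with $x^q=w+G_qu$.*

*(b) Let $0<p<1$ and $N\ge1$. Let $f_0,f_1$ be nonzero polynomials that are nonnegative combinations of $z^j(1-pz)^{N-j}$, $0\le j\le N$. There is an elementary MDP with $x^q=w+q(f_0+f_1)(z)u$ in which some policy has stream $w+f_1(z)u$.*

*(c) If $u$ is eventually constant, there is an elementary MDP with $x^q=w+qu$ in which some policy has stream $w+(1-z)u$.*

Inequality (4) replaces $z$ by a scalar in a polynomial of degree one. We now show that it forces the same replacement along every continuous curve.

**Theorem 1** *Let the criterion $U$ satisfy (4). Let $s\mapsto y^s$ be a continuous map from $[0,1]$ to $\mathcal X$, and let $y\in\mathcal X$ satisfy*
$$V_y(s)=V_{y^s}(s),\qquad0\le s<1. \tag{6}$$
*Then $U(y)\le\max_{0\le s\le1}U(y^s)$.*

*Proof.* First, consider a polynomial curve $Y(s)=\sum_is^iu^i$ with $u^i\in\mathcal X$, and put $Y(z)=\sum_iz^iu^i$. We prove
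$$U(Y(z))\le\max_{0\le s\le1}U(Y(s)). \tag{7}$$
Define $F(\alpha,\beta)=\sum_i(\alpha+\beta z)^iu^i$. This is a polynomial map from $\mathbb R^2$ into a finite-dimensional subspace of $\mathcal X$, and
$$\partial_\beta F=z\,\partial_\alpha F,\qquad F(0,1)=Y(z),\qquad F(s,0)=Y(s). \tag{8}$$

Fix $N$ and put $\delta=1/N$. Start from $(\alpha_0,\beta_0)=(0,1)$ and $w^0=Y(z)$. For $0\le j<N$, set $v^j=\delta\,\partial_\alpha F(\alpha_j,\beta_j)$. Applying (4) to the pair $(w^j-zv^j,\ v^j)$ gives $t_j\in[0,1]$ such that
$$w^{j+1}:=w^j+(t_j-z)v^j\quad\text{satisfies}\quad U(w^{j+1})\ge U(w^j).$$
Set $(\alpha_{j+1},\beta_{j+1})=(\alpha_j+\delta t_j,\ \beta_j-\delta)$. All these points lie in $[0,1]^2$. By (8) and Taylor's formula,
$$\|F(\alpha_{j+1},\beta_{j+1})-F(\alpha_j,\beta_j)-(t_j-z)v^j\|\le C\delta^2,$$
where $C$ depends only on $F$. Summing over $j$ gives $\|w^N-Y(\alpha_N)\|\le C/N$. Since $U(Y(z))\le U(w^N)$, (7) follows from (U).

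Next, consider the given curve, and fix $\varepsilon>0$. A Bernstein polynomial
$$Y(s)=\sum_{j=0}^N\binom Njs^j(1-s)^{N-j}y^{j/N}$$
of sufficiently high degree satisfies $\|Y(s)-y^s\|\le\varepsilon$ for all $s$. Put $h=y-Y(z)$. By (2), $V_{Y(z)}(s)=V_{Y(s)}(s)$. Hence (6) gives $|V_h|\le\varepsilon$ on $[0,1]$.

The norm of $h$ need not be small, so we represent $h$ by a small curve. Write $Q(z)h=B(z)e$ as in (3). Choose $0<\eta\le1$ with $\eta\|h\|\le\varepsilon$. By the Weierstrass theorem there is a polynomial $\theta$ with $|1-\theta Q|\le\eta$ on $[0,1]$. Define
$$H(s)=\bigl(1-\theta(s)Q(s)\bigr)h+\theta(s)B(s)e.$$
Then $H(z)=h$. Since $\theta B=\theta QV_h$, we also have $\|H(s)\|\le3\varepsilon$ on $[0,1]$.

The polynomial curve $Y+H$ is therefore within $4\varepsilon$ of the given curve, and $(Y+H)(z)=y$. Apply (7) to it, let $\varepsilon\downarrow0$, and use (U). □

**Lemma 3** *Let the criterion $U$ satisfy (4), and let $\Gamma$ be the convex hull of finitely many streams in $\mathcal X$. Suppose that $y\in\mathcal X$ and $V_y(\lambda)\in\{V_x(\lambda):x\in\Gamma\}$ for all $\lambda\in[0,1)$. Then $U(y)\le\max_\Gamma U$.*

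*Proof.* By compactness the hypothesis also holds at $\lambda=1$. Fix $\varepsilon>0$. Every $\lambda\in[0,1]$ has a neighborhood on which $|V_x-V_y|<\varepsilon$ for one fixed $x\in\Gamma$. A finite partition of unity then gives a continuous curve $w^s\in\Gamma$ with $|V_{w^s}(s)-V_y(s)|<\varepsilon$. The curve
$$y^s=w^s+\bigl(V_y(s)-V_{w^s}(s)\bigr)e$$
satisfies (6) and stays within $\varepsilon$ of $\Gamma$. Theorem 1 and (U) give the result. □

## 4 Conditions for Sufficiency

Lemmas 1 and 3 compare general policies with mixtures. It remains to compare mixtures with randomized stationary policies. We begin with a single decision.

**Lemma 4** *Let the criterion $U$ satisfy (4) and (5). In every elementary MDP,*
$$U\bigl((1-t)x^0+tx^1\bigr)\le\sup_{0\le q\le1}U(x^q),\qquad0\le t\le1.$$

*Proof.* Denote the right-hand side by $c$, and put $u=x^1-x^0$. Fix $\lambda<1$. Let $\tau$ be the time of the first visit to $*$, and let $\tau_a$ be the return time after action $a$. Set $T=E\lambda^\tau$ and $\Delta_a=1-E\lambda^{\tau_a}>0$, with $\lambda^\infty=0$.

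Let $W$ and $R_a$ be the expected normalized discounted rewards before $\tau$ and during an excursion begun by action $a$, respectively. Decomposing the path at its visits to $*$ gives
$$V_{x^q}(\lambda)=W+T\,\frac{(1-q)R_0+qR_1}{(1-q)\Delta_0+q\Delta_1}.$$
Therefore, for $0<q<1$,
$$V_{x^q}=V_{x^0}+\psi_qV_u,\qquad\frac{\psi_q}{1-\psi_q}=\frac q{1-q}\,\frac{\Delta_1}{\Delta_0}. \tag{9}$$
The map $q\mapsto x^q$ is norm continuous on $(0,1)$; see Appendix B.

Call action $a$ *returning* if $\tau_a<\infty$ almost surely. For a returning action, $\Delta_a(\lambda)/(1-\lambda)$ tends to $E\tau_a\in[1,\infty)$ as $\lambda\uparrow1$. For any other action, $\Delta_a(\lambda)$ has a positive limit.

Suppose first that both actions are returning, or that neither is. Then $\kappa=\Delta_1/\Delta_0$ extends to a positive continuous function on $[0,1]$. Given $0<t<1$, define a continuous function $q:[0,1]\to(0,1)$ by
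$$\frac{q(s)}{1-q(s)}\,\kappa(s)=\frac t{1-t}. \tag{10}$$
By (9), $\psi_{q(s)}(s)=t$. Theorem 1, applied to the curve $x^{q(s)}$, gives $U(x^0+tu)\le c$.

In the remaining case, relabel the actions so that only action 0 is returning. Now $\kappa(\lambda)=(1-\lambda)\Delta_1/\Delta_0$ extends to a positive continuous function on $[0,1]$. Define $q(s)$ by (10) with this $\kappa$. The function $G_t(s)=t/(1-(1-t)s)$ satisfies
$$\frac{G_t(s)}{1-G_t(s)}=\frac t{1-t}\,\frac1{1-s}. \tag{11}$$
Hence $\psi_{q(s)}(s)=G_t(s)$, and Theorem 1 gives $U(x^0+G_tu)\le c$ for $0<t<1$. This also holds for $t=0$ and $t=1$, where the streams are $x^0$ and $x^1$. Inequality (5) completes the proof. □

We can now prove the main result.

**Theorem 2** *Let $U:\mathcal X\to[-\infty,\infty)$ be upper semicontinuous.*

*(a) $D_{\rm mix}$ suffices for $U$ if and only if (4) holds.*

*(b) $D_{\rm rand}$ suffices for $U$ if and only if (4) and (5) hold.*

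*(c) $D$ suffices for $U$ if and only if (4) holds and $U$ is quasi-convex.*

*In addition, each class suffices in all MDPs as soon as it suffices in the elementary ones.*

*Proof.* We prove necessity using only elementary MDPs. Together with sufficiency, this gives the last statement.

Apply Lemma 2(b) with $N=1$, $f_0=1-pz$, $f_1=pz$, and $u/p$ in place of $u$. All three classes have their streams in $\{w+tu:0\le t\le1/p\}$, while some policy has stream $w+zu$. If any of the classes suffices, then
$$U(w+zu)\le\max_{0\le t\le1/p}U(w+tu).$$
Letting $p\uparrow1$ and using (U) gives (4).

In the MDP of Lemma 2(a), the mixed policies have streams $w+tu$. The randomized stationary policies have streams $w+G_qu$, and the deterministic ones have streams $w$ and $w+u$. Thus sufficiency of $D_{\rm rand}$ gives (5), and sufficiency of $D$ gives quasi-convexity.

Conversely, assume (4). Lemmas 1 and 3 show that $D_{\rm mix}$ suffices, which proves (a). A quasi-convex function on a polytope is maximized at a vertex, so (c) follows.

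For (b), assume (5) as well. Fix an MDP and put $c=\sup_{\sigma\in D_{\rm rand}}U(x^\sigma)$. By (a), it is enough to show that the stream $y$ of every lift satisfies $U(y)\le c$. We use induction on $|\hat S|$. The case $|\hat S|=|S|$ holds by the definition of $c$.

If $|\hat S|>|S|$, choose distinct states $j_0,j_1$ with $\iota(j_0)=\iota(j_1)$. Identify them to a single state $*$, and let $\omega:\hat S\to S'$ be the quotient map. Define an MDP on $S'$ with initial distribution $\omega\hat\nu$. Each $j\in\hat S$ supplies one action at $\omega(j)$, with reward $\hat r(j)$ and transition law $\omega\hat P(j,\cdot)$. This MDP is elementary.

Since $\iota$ factors through $\omega$, the chain of each randomized stationary policy of the new MDP is a lift of the original MDP, with $|\hat S|-1$ states. By induction, $U(x^q)\le c$ for all $q$. By Lemma 4, $U\le c$ on the segment joining $x^0$ and $x^1$.

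The given chain on $\hat S$ is itself a lift of the new MDP, through $\omega$. Lemmas 1 and 3, applied to that segment, now give $U(y)\le c$. □

In particular, if randomized stationary policies suffice, then so do mixtures. The stopping inequality is automatic when the remote future has little influence on the criterion.

**Theorem 3** *Let $U$ be a real function on all bounded sequences in $\mathbb R^m$. Suppose that $U(y^j)\to U(y)$ whenever the $y^j$ are uniformly bounded and converge termwise to $y$. Then every MDP has a randomized stationary policy that is optimal among all policies if and only if (4) holds.*

*Proof.* The restriction of $U$ to $\mathcal X$ is norm continuous, so necessity follows from Theorem 2.

Assume (4). Fix $0<t<1$ and put $f_N(s)=t+(1-t)s^N$. Define a continuous $q:[0,1]\to(0,1)$ by
$$\frac{q(s)}{1-q(s)}=\frac{f_N(s)}{(1-t)(1+s+\cdots+s^{N-1})}.$$
By (11), $G_{q(s)}(s)=f_N(s)$. The curve $w+G_{q(s)}u$ is norm continuous, so Theorem 1 gives
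$$U(w+f_N(z)u)\le\sup_qU(w+G_qu).$$
As $N\to\infty$, the left-hand side tends to $U(w+tu)$. Hence (5) holds, and $D_{\rm rand}$ suffices.

Given any policy, follow it for $N$ steps and use a fixed $d\in D$ afterwards. The resulting streams lie in $\mathcal X$ and converge boundedly and termwise to the original stream. Thus no policy exceeds the supremum over $D_{\rm rand}$. This supremum is attained, because $\sigma\mapsto U(x^\sigma)$ is continuous on the compact set $D_{\rm rand}$. □

## 5 The Form of the Criteria

No discount factor appears in (4). On the other hand, $V_{w+zu}(\lambda)=V_{w+\lambda u}(\lambda)$. Hence (4) holds for every criterion of the form
$$U(x)=\sup_{0\le\lambda\le1}\varphi\bigl(\lambda,V_x(\lambda)\bigr), \tag{12}$$
where $\varphi$ takes values in $[-\infty,\infty)$. We now prove converses. Call $U$ *monotone* if $x\le y$, componentwise at all times, implies $U(x)\le U(y)$.

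**Theorem 4** *Let $U$ be a criterion.*

*(a) If $U$ is monotone, then (4) holds if and only if $U$ has the form (12). One can take every $\varphi(\lambda,\cdot)$ monotone, with the supremum attained.*

*(b) $D$ suffices for $U$ if and only if $U$ has the form (12) with every $\varphi(\lambda,\cdot)$ quasi-convex.*

*(c) If $m=1$ and $U$ is monotone, then each of the three classes suffices if and only if $U$ has the form (12).*

*Proof.* Put $\varphi(\lambda,v)=\inf\{U(x):V_x(\lambda)=v\}$. This function of $v$ inherits monotonicity or quasi-convexity from $U$. The inequality "$\ge$" in (12) is immediate.

(a) Assume (4), and let $\mathbf 1=(1,\ldots,1)\in\mathbb R^m$. We first show that
$$V_{x'}\le V_x\ \text{ on }[0,1]\quad\Longrightarrow\quad U(x')\le U(x). \tag{13}$$
Indeed, the curve $x+(V_{x'}(s)-V_x(s))e$ lies below $x$ and satisfies (6) for $x'$. So (13) follows from Theorem 1 and monotonicity.

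Now fix $y$. For each positive integer $K$, the curve $y-K(z-s)^2\mathbf 1e$ satisfies (6) for $y$. Hence there is $s_K\in[0,1]$ with
$$U(y)\le U\bigl(y-K(z-s_K)^2\mathbf 1e\bigr).$$
Pass to a subsequence with $s_K\to\lambda$. Take any $x$ with $V_x(\lambda)=V_y(\lambda)$, and any $\varepsilon>0$. For large $K$ in the subsequence,
$$V_y(s)-K(s-s_K)^2\mathbf 1\le V_x(s)+\varepsilon\mathbf 1,\qquad0\le s\le1.$$
This holds near $\lambda$ by continuity, and elsewhere because $K(s-s_K)^2\to\infty$ uniformly.

By (13), $U(y)\le U(x+\varepsilon\mathbf 1e)$. Upper semicontinuity gives $U(y)\le U(x)$. Taking the infimum over $x$ yields $U(y)\le\varphi(\lambda,V_y(\lambda))$.

(b) A criterion of the stated form is quasi-convex and satisfies (4), so $D$ suffices by Theorem 2(c).

Conversely, suppose that $D$ suffices. Fix $y$ and a real number $c>\sup_\lambda\varphi(\lambda,V_y(\lambda))$. The set $L=\{U<c\}$ is open and convex. For every $\lambda$ there is $x\in L$ with $V_x(\lambda)=V_y(\lambda)$. For $s$ near $\lambda$, the stream $x+(V_y(s)-V_x(s))e$ still lies in $L$. A partition of unity joins these local curves into a curve in $L$ satisfying (6). Theorem 1 gives $U(y)<c$, which proves (12).

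(c) A monotone function of one real variable is quasi-convex. Combine (a), (b), and Theorem 2. □

Thus a monotone criterion that admits stationary policies can combine several discount factors only by selecting the most favorable one. For quasi-concave criteria, a single factor remains. We need the linear case first.

**Lemma 5** *Let $\ell$ be a linear functional on $\mathcal X$ with $\ell(zu)\le\max\{0,\ell(u)\}$ for all $u$. Then $\ell(u)=\xi\cdot V_u(\lambda)$ for some $\xi\in\mathbb R^m$ and $\lambda\in[0,1]$.*

*Proof.* Assume $\ell\ne0$. Applying the hypothesis to $\pm u$ shows that $\ell(u)=0$ implies $\ell(zu)=0$. Hence $\ell(zu)=\lambda\ell(u)$ for a constant $\lambda$. Taking $\ell(u)=\pm1$ gives $0\le\lambda\le1$. Define $\xi$ by $\ell(ve)=\xi\cdot v$. Applying $\ell$ to (3) gives $Q(\lambda)\ell(x)=\xi\cdot B(\lambda)$, as required. □

**Theorem 5** *Let $U$ be a criterion.*

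*(a) If $U$ is quasi-concave, then (4) holds if and only if $U(x)=\varphi(V_x(\lambda))$ for some function $\varphi$ and one fixed $\lambda\in[0,1]$. In that case, $D_{\rm rand}$ suffices if and only if $\lambda<1$ or $\varphi$ is quasi-convex.*

*(b) Suppose that $U$ is real-valued and continuously differentiable on every finite-dimensional subspace. Then (4) holds if and only if its derivative at each $y$ has the form $u\mapsto\xi\cdot V_u(\lambda)$, where $\xi\in\mathbb R^m$ and $\lambda\in[0,1]$ may depend on $y$.*

*Proof.* (a) Assume (4). Each nonempty set $W_c=\{U\ge c\}$, $c\in\mathbb R$, is closed and convex. Let $\mathcal B$ consist of the continuous linear functionals that are bounded below on some such set. The sets are nested, so $\mathcal B$ is closed under addition.

Let $\ell$ be bounded below on $W_c$. Suppose that $\gamma=\ell(zu)-\max\{0,\ell(u)\}$ is positive for some $u$. Choose $y\in W_c$ with $\ell(y)<\inf_{W_c}\ell+\gamma$. By (4), $y+(t-z)u\in W_c$ for some $t\in[0,1]$. Its $\ell$-value is at most $\ell(y)-\gamma$, which is impossible. So Lemma 5 applies to every $\ell\in\mathcal B$.

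Each nonzero member of $\mathcal B$ is therefore an eigenvector of the map $\ell\mapsto\ell\circ z$. A sum of two eigenvectors with different eigenvalues is nonzero and is not an eigenvector. Hence all members share one $\lambda$.

If $U(x)>U(y)$, the Hahn–Banach theorem gives a member of $\mathcal B$ that strictly separates $y$ from $W_{U(x)}$. Then $V_x(\lambda)\ne V_y(\lambda)$. Thus $U$ is a function of $V_x(\lambda)$. The converse is a special case of (12).

If $\lambda<1$, then $G_q(\lambda)$ ranges over $[0,1]$, so (5) holds. If $\lambda=1$, then $G_q(1)$ takes only the values 0 and 1, so (5) says that $\varphi$ is quasi-convex. Now apply Theorem 2(b).

(b) Let $\ell$ be the derivative at $y$. Inequality (4) gives $U(y)\le\max_tU(y+\delta(t-z)u)$ for $\delta>0$. Expanding as $\delta\downarrow0$ gives the hypothesis of Lemma 5.

Conversely, put $h(\alpha,\beta)=U(w+(\alpha+\beta z)u)$. At each point, $\partial_\beta h=\lambda\,\partial_\alpha h$ for some $\lambda\in[0,1]$. The step from $(\alpha,\beta)$ to $(\alpha+\lambda/N,\ \beta-1/N)$ therefore changes $h$ by $o(1/N)$, uniformly on $[0,1]^2$. After $N$ such steps from $(0,1)$ we reach a point $(t,0)$ with $t\in[0,1]$. Letting $N\to\infty$ gives (4). □

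## 6 Nth-Bias Optimality

Rules that break ties in the average performance need not be semicontinuous, or even numerical. We therefore treat them as relations. Let $m=1$. Since $V_x$ is analytic at 1, we can write
$$V_x(\lambda)=\sum_{n\ge0}g_n(x)\rho^n,\qquad\rho=\frac{1-\lambda}\lambda,$$
for $\lambda$ near 1. For $d\in D$ we have $g_n(x^d)=\nu g_n^d$, where $g_n^d$ is the $n$th bias [4, Section 6].

We use two known facts. First, there is a policy in $D$ that is $n$th-bias optimal for every $n$, and any such policy is discount optimal among all policies for all $\lambda$ near 1 [2, 4, 16, 19]. Second, by Bernstein's theorem, a polynomial that is positive on $[0,1/p]$ is a nonnegative combination of $z^j(1-pz)^{N-j}$, $0\le j\le N$, for all large $N$ (see [15]).

**Theorem 6** *Let $m=1$. Let $\succsim$ be a reflexive and transitive relation on $\mathcal X$ such that $g_0(x)>g_0(y)$ implies $x\succsim y$. The following statements are equivalent.*

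*(a) In every MDP, for every policy $\pi$ with $x^\pi\in\mathcal X$, there is $\sigma\in D_{\rm rand}$ with $x^\sigma\succsim x^\pi$.*

*(b) We have $x\succsim y$ whenever $(g_0(x),g_1(x),\ldots)$ is lexicographically larger than $(g_0(y),g_1(y),\ldots)$.*

*(c) In every MDP, each $d\in D$ that is $n$th-bias optimal for all $n$ satisfies $x^d\succsim x^\pi$ for every $\pi$ with $x^\pi\in\mathcal X$.*

*Proof.* For $d$ as in (c), $V_{x^d}\ge V_{x^\pi}$ for $\lambda<1$ near 1. Hence the two streams are equal, or $x^d$ is lexicographically larger. Thus (b) implies (c). Since such a $d$ exists, (c) implies (a).

Assume (a), and define
$$\mathcal C=\{u\in\mathcal X:\ x\succsim x-tu\ \text{ for all }x\in\mathcal X,\ t\ge0\}.$$
This set contains every $u$ with $g_0(u)>0$. It has two further properties.

First, if $u\in\mathcal C$ is eventually constant, then $(1-z)u\in\mathcal C$. To see this, apply Lemma 2(c) to the pair $(x,-tu)$. By (a), there is $q$ with
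$$x\succsim x-qtu\succsim x-t(1-z)u.$$

Second, if $Q$ is a polynomial with $Q>1$ on $[0,1]$ and $Q(z)u\in\mathcal C$, then $u\in\mathcal C$. Choose $p<1$ with $Q>1$ on $[0,1/p]$. By Bernstein's theorem, Lemma 2(b) applies with $f_1=1$ and $f_0=Q-1$. By (a), there is $q$ with
$$x\succsim x-qtQ(z)u\succsim x-tu.$$

Now let $u=x-y$, and suppose that its first nonzero coefficient is $g_n(u)>0$. Write $Q(z)u=B(z)e$ as in (3), scaled so that $Q>1$ on $[0,1]$. Then $B=(1-z)^n\tilde B$ for a polynomial $\tilde B$ with $\tilde B(1)>0$.

The stream $\tilde B(z)e$ is eventually constant and has positive average, so it lies in $\mathcal C$. Applying the first property $n$ times gives $Q(z)u\in\mathcal C$. The second gives $u\in\mathcal C$, and hence $x\succsim y$. □

Such a relation may ignore some distinctions made by the biases, but it cannot reverse any of them. In particular, the signs in the recursive definition of the higher biases in [4] are forced.

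## 7 Discussions

The occupation-measure approach [1, 3] shows that stationary policies suffice for functions of $V_x(\lambda)$ with a fixed $\lambda<1$. It also underlies the work on convex MDPs [21]. Theorem 5(a) shows that, apart from the average case, there are no other upper semicontinuous quasi-concave criteria with this property. The failures found for weighted criteria [6, 14] are failures of the delay inequality. The failure for constrained multi-chain average performance [9] is a failure of the stopping inequality alone.

The three conditions in Theorem 2 are different. For $m=1$, the criterion $-|V_x(1)|$ admits mixed but not randomized stationary policies. The criterion $-|V_x(1/2)|$ admits randomized but not deterministic ones. A criterion in which the discount factor varies is the rate of return
$$U(x)=\max\{1/\lambda-1:\ 1/2\le\lambda\le1,\ V_x(\lambda)\ge0\},\qquad\max\emptyset=-\infty.$$
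For this criterion, $D$ suffices by Theorem 4(c).

The representation (12) can fail without monotonicity or convexity, so it cannot replace (4) in Theorem 2. Take $m=1$ and $f(\lambda)=4\lambda-2$, and define
$$U(x)=\min\Bigl\{1,\ \max_{[0,1]}|V_x-f|,\ \max_{[0,1]}|V_x+f|\Bigr\}.$$
For $0\le c<1$, the set $\{U\le c\}$ has two disjoint closed pieces. A segment $\{w+tu:0\le t\le1\}$ in this set lies in one piece. That piece also contains $w+zu$, because $V_{w+zu}(\lambda)=V_{w+\lambda u}(\lambda)$. Thus (4) holds.

Now let $V_y$ be a polynomial within $1/2$ of $|f|$. Then $U(y)=1$. Yet at each $\lambda$, the value $V_y(\lambda)$ is shared by a stream $x$ with $V_x=\pm f+\text{constant}$ and $U(x)\le1/2$. This rules out (12).

The published result closest to Theorem 6 is due to Jonsson [10]. He asks whether the Blackwell–Veinott criteria are the only selective undiscounted criteria with optimal policies. He derives average overtaking optimality within the stationary policies from five axioms, including translation invariance and the stationarity axiom of Koopmans [11]. Theorem 6 assumes neither axiom and reaches all orders. It assumes instead that stationary policies suffice from every initial distribution.

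Several other works address neighboring questions. Lexicographic rewards are derived from axioms in [17], and recursive realizations of stream evaluations are studied in [20]. Preferences involving several discount rates are studied in [5]. A rigidity result for uncertainty about the model appears in [22]. The papers [7, 8, 13] concern deterministic stationary strategies for payoffs of the sample path.

Some ingredients of the proofs have earlier sources. The merging induction in Theorem 2 is related to the state-splitting induction of [7, 8]. The parabolas in Theorem 4(a) are the device used in Korovkin's approximation theorem [12]. Lemma 5 is a form of Strotz's observation that consistent linear discounting is geometric [18].

## 8 Conclusion

For upper semicontinuous criteria on expected reward streams, the sufficiency of stationary policies in all finite MDPs is decided by MDPs with a single binary choice. The delay inequality is the exact condition for mixtures. The stopping inequality and quasi-convexity are the exact additional conditions for randomized and deterministic policies. For scalar rewards, the same requirement singles out the $n$th-bias order among the refinements of the average performance.

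The results do not cover criteria that depend on the joint law of rewards at different times. The necessity proofs also use rewards of unrestricted size. Characterizations for risk-sensitive criteria, and for rewards confined to a fixed set, are left for further work.

## Appendix A

**The Proof of Lemma 2.**

It is enough to treat $w=0$, since a chain with stream $w$ can be placed beside the MDP as in Section 2. We say that an action *starts* the stream $(\nu P^kr)_{k\ge0}$ if it pays $\nu r$ and moves with law $\nu P$ into a separate copy of that chain.

(a) Begin at $*$. Action 0 pays nothing and stays at $*$, and action 1 starts $u$. Then $x^q=G_qu$.

(b) Take states $N,\ldots,1,0$, with $0=*$. Each state $j\ge1$ pays nothing, stays with probability $p$, and otherwise moves to $j-1$. The time to reach $*$ from $j$ has generating function $((1-p)z/(1-pz))^j$.

By assumption, both $f_0/(1-pz)^N$ and $f_1/(1-pz)^N$ are nonnegative combinations of these functions. Hence there are $\gamma>0$ and an initial distribution for which the arrival time has generating function $\mu_0+\mu_1$, where
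$$\mu_a(z)=\frac{\gamma f_a(z)}{(1-pz)^N}=\sum_k\mu_{a,k}z^k,\qquad\mu_{a,k}\ge0.$$
Let action 0 start the zero stream, and let action 1 start $\gamma^{-1}(1-pz)^Nu$. Then $x^q=q(f_0+f_1)(z)u$. The policy that takes action 1 with probability $\mu_{1,k}/(\mu_{0,k}+\mu_{1,k})$ on arrival at time $k$ has stream $f_1(z)u$.

(c) Write $(1-z)u=(b_0,\ldots,b_{l-1},0,0,\ldots)$ with $l\ge2$. Take two deterministic cycles of length $l$ that meet only at $*$, with action $a$ selecting cycle $a$. Cycle 0 pays nothing. Cycle 1 pays $lb_0,\ldots,lb_{l-1}$ in order, beginning at $*$. Start uniformly on cycle 0.

Under every policy, $*$ is occupied with probability $1/l$ at each time. Taking action 1 with probability $q_k$ at time $k$ therefore gives the stream $\sum_kq_kz^k(1-z)u$, where the sum is taken termwise. The choice $q_k\equiv q$ gives $qu$, and the choice $(1,0,0,\ldots)$ gives $(1-z)u$. □

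## Appendix B

**The Continuity of $q\mapsto x^q$ on $(0,1)$.**

The transition matrices $P_q$, $0<q<1$, have the same zero entries. Let $l$ be a common multiple of the periods of their recurrent classes. The only eigenvalue of $P_q^l$ of modulus one is 1. It is semisimple, and its multiplicity is the number of recurrent classes of $P_q^l$, which does not depend on $q$.

On a compact interval $J\subset(0,1)$, the other eigenvalues therefore stay inside a circle $|\zeta|=\theta<1$. Integrating the resolvent over this circle shows that $P_q^{lj}$ converges as $j\to\infty$ with error $O(\theta^j)$, uniformly on $J$. Hence there is $C$ with
$$|x^q_{lj+i}-x^q_{lN+i}|\le C\theta^N,\qquad j\ge N,\quad0\le i<l,\quad q\in J.$$
For $q,q'\in J$ and every $N$, it follows that
$$\|x^q-x^{q'}\|\le2C\theta^N+\max_{k<l(N+1)}|x^q_k-x^{q'}_k|.$$
Each $x_k^q$ is a polynomial in $q$, so continuity follows. □
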